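\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\om}{\bm\omega}
\renewcommand{\P}{\mathbb P}
\renewcommand{\O}{\mathcal O}
\renewcommand{\b}{\mathbf}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theoremA}{Theorem}[section]
\newtheorem{lemmaA}{Lemma}[section]

\title{The Sharp Minimax Constant of HSIC Estimation\\ over Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

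\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) is a standard kernel measure of the dependence of $M\ge2$ random variables. On any class of distributions on $\R^d$ that contains the Gaussians, it cannot be estimated faster than $n^{-1/2}$. The known constant in this bound decays exponentially in $d$ for Gaussian kernels and is left unspecified for other translation-invariant kernels. We find the best possible constant for two components and Gaussian kernels: the minimax mean squared error over the Gaussian distributions is $(1+o(1))/(27n)$, uniformly in the dimension and the bandwidth, and an explicit estimator attains it. We also obtain the sharp constant for deviations at high confidence. For every $M$ and all continuous translation-invariant kernels, characteristic or not, we give explicit finite-sample lower and upper bounds. For any fixed non-constant radial profile, these match up to a factor that does not depend on $d$, $M$, or the bandwidths.
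\end{abstract}

\section{Introduction}

A positive definite kernel maps probability measures to a reproducing kernel Hilbert space (RKHS), where their distance is the maximum mean discrepancy (MMD; \citealp{smola07,gretton12}). The MMD between a joint distribution and the product of its $M$ marginals is the Hilbert-Schmidt independence criterion (HSIC), introduced by \citet{gretton05} for $M=2$; see \citet{pfister18} for general $M$. Its uses include independence testing \citep{gretton08}, feature selection \citep{song12}, and causal discovery \citep{mooij16}.

The classical estimators of HSIC converge at the rate $n^{-1/2}$. \citet[Theorem~1]{kalinke24} proved that this rate cannot be improved for continuous bounded translation-invariant characteristic kernels on $\R^d$: over any class containing the Gaussian distributions, every estimator has an error of at least $c/\sqrt n$ with worst-case probability at least $(1-\sqrt{5/8})/2$. For the Gaussian kernel with parameter $\gamma$, they obtain
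\begin{equation}\label{eq:old}
c=\frac{\gamma}{2(2\gamma+1)^{d/4+1}}.
\end{equation}
\citet{cribeiro26} extended the rate to topological spaces and unbounded kernels, with an unspecified constant. More is known about constants in related problems. \citet{tolstikhin16} have a dimension-free lower bound for MMD, and \citet{gogolashvili26} determined the risk for the kernel Stein discrepancy up to a constant factor. For HSIC, these results leave open how large $c$ can be, whether it must deteriorate with $d$, and which estimator attains it.

We answer these questions with the following \textbf{contributions}.
\begin{itemize}
\item For $M=2$ and Gaussian kernels, the minimax mean squared error over the Gaussian distributions is $(1+\O(n^{-1/6}))/(27n)$, uniformly in $d$ and $\gamma$. Thus $1/27$ is the best constant in a lower bound that holds for all classes containing the Gaussians. For deviations of probability $\delta$, the best asymptotic value of $c$ is $(1+o(1))\sqrt{2\log(1/\delta)/27}$ as $\delta\to0$.
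\item For all $M\ge2$ and all continuous translation-invariant kernels, we give a finite-sample lower bound with an explicit constant that depends only on the restrictions of the kernels to lines. It replaces \eqref{eq:old} by $1/(2\sqrt{27})$, needs no characteristic property, and carries over to the cross-covariance operator. In the other direction, the mean squared error $8/(n-1)$ is achievable over the Gaussians for all $d$, $M$, and normalized kernels of this type.
\end{itemize}

Section~\ref{sec:notations} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Auxiliary inequalities are proved in Appendix~\ref{sec:aux}, and the external theorems that we use are stated in Appendix~\ref{sec:ext}.

\section{Notations}\label{sec:notations}

We write $[M]=\{1,\dots,M\}$ and $x_+=\max(x,0)$, and $\Phi$ is the standard normal distribution function. For matrices, $|\cdot|$ is the determinant, $\|\cdot\|_F$ the Frobenius norm, $\preceq$ the positive semidefinite order, and $\b I$ the identity. The standard basis vectors are $\b e_j$. Vectors $\om=(\om_m)_{m=1}^M$ and matrices $\Sig=[\Sig_{m,m'}]$ are partitioned according to $\R^d=\times_{m=1}^M\R^{d_m}$, and $\bd(\Sig)$ is the block-diagonal part of $\Sig$. Outside Lemma~\ref{lem:norm}, all constants hidden in $\O(\cdot)$ are absolute.

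Throughout, $k=\otimes_{m=1}^Mk_m$, where $k_m$ is a continuous translation-invariant real-valued kernel on $\R^{d_m}$, normalized so that $k_m(\b x,\b x)=1$. By Bochner's theorem, $k_m(\b x,\b y)=\int e^{-i\langle\b x-\b y,\om_m\rangle}\d\Lambda_m(\om_m)$ for a symmetric probability measure $\Lambda_m$. We put $\Lambda=\otimes_{m=1}^M\Lambda_m$. The Gaussian kernel $e^{-\gamma\|\b x-\b y\|^2/2}$ has $\Lambda=\mathcal N(\b 0,\gamma\b I)$. Gaussian components with different bandwidths reduce to this case by rescaling.

Let $\mathcal H_k$ be the RKHS of $k$ and let $\mu_k(\P)=\int k(\cdot,\b x)\,\d\P(\b x)$. For $X\sim\P$ with marginals $\P_m$, the centered cross-covariance operator and HSIC are
\[
C_X=\mu_k(\P)-\mu_k(\otimes_{m=1}^M\P_m),\qquad \HSIC_k(\P)=\|C_X\|_{\mathcal H_k}.
\]

Let $\G$ be the class of non-degenerate Gaussian distributions on $\R^d$. For $\Sig\succeq\b0$ and $\b D=\bd(\Sig)$, Theorem~\ref{thm:fourier} gives
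\begin{equation}\label{eq:theta}
\HSIC_k(\mathcal N(\bm\mu,\Sig))=\|\theta_{\Sig}\|_{L^2(\Lambda)}=:F(\Sig),\qquad
\theta_{\Sig}(\om)=e^{-\om\T\Sig\om/2}-e^{-\om\T\b D\om/2}.
\end{equation}
For the Gaussian kernel, this becomes \citep[Lemma~1]{kalinke24}
\begin{equation}\label{eq:closed}
F^2(\Sig)=|\b I+2\gamma\Sig|^{-1/2}+|\b I+2\gamma\b D|^{-1/2}-2|\b I+\gamma\Sig+\gamma\b D|^{-1/2}.
\end{equation}
Given $n\ge2$ i.i.d.\ samples, we set $\nu=n-1$ and denote the unbiased sample covariance matrix by $\hat\Sig$.

\section{Results}\label{sec:results}

Theorem~\ref{thm:main}(i) bounds the minimax risk for general translation-invariant kernels, and Theorem~\ref{thm:main}(ii) gives its exact asymptotics for two components and Gaussian kernels. Corollary~\ref{cor:cov} treats the cross-covariance operator.

For a class $\mathcal P$ of Borel probability measures on $\R^d$, the minimax deviation probability and the minimax mean squared error are
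\[
\Delta_n(\mathcal P,r)=\inf_{\hat F_n}\sup_{\P\in\mathcal P}\P^n\big\{|\hat F_n-\HSIC_k(\P)|\ge r\big\},\qquad
\mathcal R_n(\mathcal P)=\inf_{\hat F_n}\sup_{\P\in\mathcal P}\E\big(\hat F_n-\HSIC_k(\P)\big)^2,
\]
where $\hat F_n$ ranges over all estimators based on $n$ i.i.d.\ samples. Both quantities increase with $\mathcal P$. The best lower bound valid for all $\mathcal P\supseteq\G$ is therefore their value at $\mathcal P=\G$.

Our lower bounds are expressed through
\begin{equation}\label{eq:sigma}
\sigma_k^2=\max_{m\ne m'}\lambda(k_m)\lambda(k_{m'}),\qquad
\lambda(k_m)=\sup_{\b v\in\R^{d_m}}\int\langle\b v,\om_m\rangle^2e^{-\langle\b v,\om_m\rangle^2}\d\Lambda_m(\om_m).
\end{equation}
A Gaussian kernel has $\lambda(k_m)=\sup_{x>0}x(1+2x)^{-3/2}=3^{-3/2}$, and hence $\sigma_k^2=1/27$.

To match this value from above, we need two lemmas. The first, which is the main step, bounds the asymptotic variance of $F(\hat\Sig)$ at every dependent Gaussian distribution in every dimension.

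\begin{lemma}[Variance bound away from independence]\label{lem:var}
Let $M=2$ and let $k$ be Gaussian. For every $\Sig\succeq\b0$ with $F(\Sig)>0$,
\[
V(\Sig):=2\tr\big[(\Sig\nabla F(\Sig))^2\big]\le\frac1{27}.
\]
\end{lemma}

At independence, $F$ is not differentiable and $F(\hat\Sig)$ has a bias of order $n^{-1/2}$. The second lemma will show that this bias can be large only when the variance is small. For $Z=(Z_1,Z_2)\sim\mathcal N(\b0,\Sig)$, consider the Gaussian random elements
\begin{equation}\label{eq:W}
W_m(\om_m)=e^{-\om_m\T\Sig_{m,m}\om_m/2}\,\om_m\T Z_m
\end{equation}
of $L^2(\Lambda_m)$. Let $\alpha_m$ be the largest eigenvalue and $\beta_m$ the trace of the covariance operator of $W_m$.

\begin{lemma}[Bias-variance constraint at independence]\label{lem:null}
Let $M=2$ and let $k$ be Gaussian. Then
\[
\beta_m=\frac{\tr[\gamma\Sig_{m,m}(\b I+2\gamma\Sig_{m,m})^{-1}]}{|\b I+2\gamma\Sig_{m,m}|^{1/2}}
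\qquad\text{and}\qquad
3\alpha_1\alpha_2+\beta_1\beta_2\le\frac4{27}.
\]
\end{lemma}

Our estimator shifts the plug-in value downward when that value is small:
\begin{equation}\label{eq:est}
\tilde F_n=F(\hat\Sig)-\big(1-\nu^{1/3}F(\hat\Sig)\big)_+\frac{s(\hat\Sig)}{\sqrt\nu},\qquad
s(\Sig)=\sqrt{\tfrac13\big(\beta_1\beta_2-\tfrac1{27}\big)_+}.
\end{equation}

\begin{theorem}[Minimax risk of HSIC estimation on $\R^d$]\label{thm:main}
Let $n\ge2$ and $M\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that at least two of the kernels $k_m$ are non-constant. Then $\sigma_k>0$, and for every $\mathcal P\supseteq\G$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:dev}
\Delta_n\Big(\mathcal P,\frac{\sigma_k\rho}2\Big)\ge\frac{(1-\rho^2)^{n/2}}4;
\qquad\text{in particular,}\qquad
\Delta_n\Big(\mathcal P,\frac{\sigma_k}{2\sqrt n}\Big)\ge\frac18.
\end{equation}
Moreover,
\begin{equation}\label{eq:mse}
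\frac{\sigma_k^2}{n+160\sqrt n}\le\mathcal R_n(\G)\le\frac8{n-1}.
\end{equation}
\item Suppose that $M=2$ and that $k$ is Gaussian. There is an absolute constant $C$ such that, for all $n$, $d_1$, $d_2$, and $\gamma$,
\begin{equation}\label{eq:sharp}
\frac1{27(n+160\sqrt n)}\le\mathcal R_n(\G)\le\sup_{\P\in\G}\E\big(\tilde F_n-\HSIC_k(\P)\big)^2\le\frac{1+Cn^{-1/6}}{27n}.
\end{equation}
Moreover, for every $x>2$,
\begin{equation}\label{eq:tail}
\Phi(-x)\le\liminf_{n\to\infty}\Delta_n\Big(\G,\frac x{\sqrt{27n}}\Big)\le\limsup_{n\to\infty}\Delta_n\Big(\G,\frac x{\sqrt{27n}}\Big)\le2e^{-(x-2)^2/2}.
\end{equation}
\end{enumerate}
\end{theorem}

Both ends of \eqref{eq:tail} are $e^{-(1+o(1))x^2/2}$ as $x\to\infty$. The minimax error at confidence $1-\delta$ is thus $\sqrt{2\log(1/\delta)/(27n)}$ to leading order, as first $n\to\infty$ and then $\delta\to0$.

\begin{corollary}[Cross-covariance operator estimation]\label{cor:cov}
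The lower bounds of Theorem~\ref{thm:main} also hold for the estimation of $C_X$, with the error measured in $\|\cdot\|_{\mathcal H_k}$.
\end{corollary}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \textbf{Dependence on the kernel.} The assumption in (i) is necessary, since $\HSIC_k\equiv0$ if at most one $k_m$ is non-constant. If $k_m(\b x,\b y)=\psi(c_m\|\b x-\b y\|)$ for some norm and $c_m>0$, then $\langle\b v,\om_m\rangle$ has the characteristic function $t\mapsto\psi(c_m\|\b v\||t|)$, so $\lambda(k_m)$ depends on $\psi$ alone. For Gaussian, Laplace, or Mat\'ern kernels of a given order, \eqref{eq:mse} therefore gives $\mathcal R_n(\G)\asymp1/n$ uniformly in $d$, $M$, and the bandwidths.

\item \textbf{Existing estimators.} In the setting of (ii), two natural estimators miss the constant $1/27$. Under $\mathcal N(\b0,t\b I)$ with $t\to\infty$, both Gram matrices tend to $\b I$, so the mean squared error of the V-statistic estimator (the HSIC of the empirical measure) tends to $(n-1)/n^2$. This is asymptotically $27$ times the minimax value. For the plug-in $F(\hat\Sig)$ at independence, \eqref{eq:lin} and \eqref{eq:isserlis} below show that $n$ times the mean squared error tends to $\beta_1\beta_2$. The choice $\Sig_{m,m}=\b I/(\gamma d_m)$ gives $\beta_m=(1+2/d_m)^{-1-d_m/2}$. Then $\beta_1\beta_2>1/27$ as soon as $d\ge3$, and $\beta_1\beta_2\to e^{-2}$ as $d_1,d_2\to\infty$. Some correction, such as that in \eqref{eq:est}, is thus needed.

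\item \textbf{Comparison with \citet{kalinke24}.} The bound \eqref{eq:dev} implies both parts of their Theorem~1, with a larger probability. Their constant \eqref{eq:old} is at most $1/(2\sqrt{27})$, with equality only for $d=2$ and $\gamma=1$. Our adversarial distributions are linear images of their Gaussian family with one correlated pair of coordinates. The idea of adapting the scale of a Gaussian family to the kernel appears in \citet{tolstikhin16,tolstikhin17}.

\item \textbf{Comparison with \citet{cribeiro26}.} Their Theorem~7 covers more general domains and kernels than ours. It is asymptotic, does not specify the constant, and takes the supremum over all distributions that have a mean embedding, so it gives no bound over $\G$.

\item \textbf{Comparison with efficiency results.} \citet{koltchinskii21} studies the efficient estimation of smooth functionals of Gaussian covariances, and uses the van Trees inequality for lower bounds as we do. \citet{dette26} show that the U-statistic is efficient for the squared HSIC in the nonparametric model; their efficiency bound vanishes at independence. Here the functional is not smooth at independence, and the worst case occurs in its vicinity. That plug-in estimators of a norm pay for the whole trace of a covariance operator was shown for the kernel Stein discrepancy by \citet{gogolashvili26}.

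\item \textbf{Scope.} The lower bounds hold for every $\mathcal P\supseteq\G$, whereas the upper bounds concern Gaussian data. We do not determine the exact constant for $M\ge3$ or for non-Gaussian kernels.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

We prove Lemma~\ref{lem:var} in Section~\ref{sec:pvar}, Lemma~\ref{lem:null} in Section~\ref{sec:pnull}, Theorem~\ref{thm:main} in Section~\ref{sec:pmain}, and Corollary~\ref{cor:cov} in Section~\ref{sec:pcor}.

\subsection{Proof of Lemma~\ref{lem:var}}\label{sec:pvar}

We write $V$ as the product of a determinant and a trace, and bound each by scalar quantities. We then show that the decay of the determinant compensates for every term of the trace.

\paragraph{Normal form.}
Replacing $(\gamma,\Sig)$ by $(1/2,2\gamma\Sig)$ changes neither $F$ nor $V$, and the same is true of appending coordinates that are identically zero. We may thus assume that $\gamma=1/2$ and $d_1=d_2=p$. Put $\b B=\b I+\b D$ and
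\[
\tilde\Sig=\b B^{-1/2}\Sig\b B^{-1/2}=\begin{bmatrix}\b T&\b Y\\\b Y\T&\b U\end{bmatrix},\qquad
\b E=\begin{bmatrix}\b0&\b Y\\\b Y\T&\b0\end{bmatrix},\qquad
A=|\b B|^{-1/2}=|\b I-\b T|^{1/2}|\b I-\b U|^{1/2}.
\]
Here $\tilde\Sig\succeq\b0$ and $\b T,\b U\prec\b I$. After an orthogonal change of coordinates in each component, $\b Y=\diag(y_j)$ with $1>y_1\ge\dots\ge y_p\ge0$. As $F>0$, we have $y_1>0$. Define
\begin{equation}\label{eq:defs}
\begin{gathered}
a=\prod_j(1-y_j^2)^{-1/2},\qquad b=\prod_j(1-y_j^2/4)^{-1/2},\qquad\varphi=a+1-2b,\\
q_j=\frac{y_j}2\Big(\frac{3b}{1-y_j^2/4}-2\Big),\qquad h=\varphi+\max(q_1,\varphi),\qquad\Pi=\prod_j(1-y_j),\\
\ell=\sum_{j\ge2}y_j,\qquad\kappa=1+\tfrac34\ell,\qquad\Psi(y)=\min(1+y^2/2,\,1.08).
\end{gathered}
\end{equation}
Note that $q_1\ge\dots\ge q_p\ge0$. Lemma~\ref{lem:multi} provides the scalar inequalities
\begin{equation}\label{eq:scalar}
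\kappa\Pi h\le\frac8{27},\qquad
\kappa\Pi h^2\le\Psi(y_1)\varphi,\qquad
\sum_j\frac{1+y_j}{\Psi(y_j)}(q_j-\varphi)_+^2\le\varphi.
\end{equation}
Since $h\ge2\varphi$, the first one implies that $\kappa\Pi\varphi\le4/27$.

We have $\b I+\Sig=\b B^{1/2}(\b I+\b E)\b B^{1/2}$ and $\b I+(\Sig+\b D)/2=\b B^{1/2}(\b I+\b E/2)\b B^{1/2}$, so \eqref{eq:closed} reads $F^2=A\varphi$. Differentiating \eqref{eq:closed} and using $\bd[(\b I+\b E/2)^{-1}]=(\b I-\b E^2/4)^{-1}$ gives
\[
\b B^{1/2}(\nabla F^2)\b B^{1/2}=\frac A2\b H,\qquad
\b H=-a(\b I+\b E)^{-1}-\b I+b(\b I+\b E/2)^{-1}+b(\b I-\b E^2/4)^{-1}.
\]
Consequently,
\begin{equation}\label{eq:V}
V=\frac{AN}{8\varphi},\qquad N=\tr[(\tilde\Sig\b H)^2].
\end{equation}
In the basis $(\b e_j,\pm\b e_j)/\sqrt2$, the matrices $\b E$ and $\b H$ are diagonal, with entries $\pm y_j$ and $(\pm q_j-\varphi)/(1\pm y_j)$, respectively. In the same basis,
\[
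\tilde\Sig=\begin{bmatrix}\b S+\b Y&\b S'\\\b S'&\b S-\b Y\end{bmatrix},\qquad\b S=\frac{\b T+\b U}2,\quad\b S'=\frac{\b T-\b U}2.
\]
Let $\b Q=\diag(q_j)$, let $\b L=\diag(L_j)$ with $L_j=(1-y_j)/(1+y_j)$, and let
\begin{gather*}
\b C=(\b I-\b Y)^{-1/2}(\b S-\b Y)(\b I-\b Y)^{-1/2},\qquad
\bm\Gamma=(\b I-\b Y)^{-1/2}\b S'(\b I-\b Y)^{-1/2},\\
\b C_+=(\b I+\b Y)^{-1/2}(\b S+\b Y)(\b I+\b Y)^{-1/2}=\b I-\b L+\b L^{1/2}\b C\b L^{1/2}.
\end{gather*}
Both $\b C$ and $\b C_+$ have their eigenvalues in $[0,1)$, and
\begin{equation}\label{eq:N}
N=\tr[(\b C_+(\b Q-\varphi\b I))^2]+\tr[(\b C(\b Q+\varphi\b I))^2]+2\sum_{i,j}\Gamma_{ij}^2L_i(\varphi-q_i)(\varphi+q_j).
\end{equation}
Denote the eigenvalues of $\b C$ by $c=c_1\ge\dots\ge c_p$, and put $g=\|\bm\Gamma\|_F^2$.

\paragraph{Bound on the determinant.}
The matrices $\b I-\b T$ and $\b I-\b U$ equal $(\b I-\b Y)^{1/2}(\b I-\b C\mp\bm\Gamma)(\b I-\b Y)^{1/2}$. Hence $\hat{\bm\Gamma}=(\b I-\b C)^{-1/2}\bm\Gamma(\b I-\b C)^{-1/2}$ has its eigenvalues in $(-1,1)$. As $\|\hat{\bm\Gamma}\|_F^2\ge g$,
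\begin{equation}\label{eq:A}
A=\Pi\,|\b I-\b C|\,|\b I-\hat{\bm\Gamma}^2|^{1/2}\le\Pi e^{-g/2}\prod_i(1-c_i).
\end{equation}

\paragraph{Bound on the trace.}
By the symmetry of $\bm\Gamma$, the last term of \eqref{eq:N} is
\[
\sum_{i,j}\Gamma_{ij}^2\big[L_i(\varphi-q_i)(\varphi+q_j)+L_j(\varphi-q_j)(\varphi+q_i)\big].
\]
If $q_i,q_j\le\varphi$, the bracket is at most $2\varphi^2-2q_iq_j$. Otherwise, one of its summands is negative and the other is at most $\varphi(\varphi+q_1)$. The last term of \eqref{eq:N} is therefore at most $\varphi hg$.

For the first term, split $\b Q-\varphi\b I=\b K_+-\b K_-$ into its positive and negative parts. Since $\tr(\b C_+\b K_+\b C_+\b K_-)\ge0$, this term is at most $\tr[(\b C_+\b K_+)^2]+\tr[(\b C_+\b K_-)^2]$. We have $\b C_+\preceq\diag(c_j^+)$, where $c_j^+=1-(1-c)L_j$. The Frobenius norm is monotone on positive semidefinite matrices, so
\[
\tr[(\b C_+\b K_+)^2]=\|\b K_+^{1/2}\b C_+\b K_+^{1/2}\|_F^2\le\sum_j(c_j^+)^2(q_j-\varphi)_+^2.
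\]
To $\tr[(\b C_+\b K_-)^2]$ and to the second term of \eqref{eq:N}, we apply the inequality $\tr[(\b M\b K)^2]\le\sum_jK_{jj}^2\|\b M\b e_j\|^2$, valid for symmetric $\b M$ and diagonal $\b K$. Here $\|\b C_+\b e_1\|\le1$. For $j\ge2$ we use $(1-L_j)^2\le y_j$ to get
\[
\|\b C_+\b e_j\|^2\le(1-L_j+\|\b C\b e_j\|)^2\le\tfrac32y_j+3\|\b C\b e_j\|^2.
\]
The total coefficient of $\|\b C\b e_j\|^2$ is then at most $(\varphi+q_j)^2+3(\varphi-q_j)_+^2\le h^2$. This last bound is clear for $q_j\ge\varphi$. For $q_j\in[0,\varphi]$, the expression is convex in $q_j$ and equals $4\varphi^2$ at both ends. Altogether,
\begin{equation}\label{eq:Nbound}
N\le N_+ +\tfrac32\varphi^2\ell+h^2\sum_ic_i^2+\varphi hg,\qquad
N_+=\begin{cases}\sum_j(c_j^+)^2(q_j-\varphi)_+^2&\text{if }q_1\ge\varphi,\\\varphi^2&\text{if }q_1<\varphi.\end{cases}
\end{equation}

Let $J(t)=\frac{27}4t^2(1-t)$, so that $0\le J\le1$ on $[0,1]$. Substituting \eqref{eq:A} and \eqref{eq:Nbound} in \eqref{eq:V}, and using \eqref{eq:scalar} and $\frac{27}8\cdot1.08<4$, we obtain
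\begin{equation}\label{eq:master}
27\kappa V\le e^{-g/2}\Big[P_++P_-+(1-c)g+\tfrac34\ell+4\sum_{i\ge2}c_i^2\Big]\prod_{i\ge2}(1-c_i),
\end{equation}
where
\[
P_+=\frac{27}8(1-c)\frac{\kappa\Pi N_+}\varphi,\qquad
P_-=\frac{\kappa\Pi h^2}{2\varphi}J(c)\le\frac12\Psi(y_1)J(c).
\]

\paragraph{The leading terms.}
We claim that
\begin{equation}\label{eq:P}
P_+\le0.54\qquad\text{and}\qquad P_++P_-\le1.
\end{equation}
If $q_1<\varphi$, then $P_+\le\frac{27}8\kappa\Pi\varphi\le\frac12$ and $P_-\le2\kappa\Pi\varphi\le\frac8{27}$, which proves the claim.

Suppose that $q_1\ge\varphi$, and put $\Pi_j=\Pi/(1-y_j)$. The third inequality in \eqref{eq:scalar} and the identity $(1-c)\Pi/(1+y_j)=(1-c_j^+)\Pi_j$ give
\[
P_+\le\frac12\max_j\kappa\Pi_j\Psi(y_j)J(c_j^+).
\]
We have $\kappa\le\prod_{i\ge2}(1+\frac34y_i)$ and $(1+\frac34y)(1-y)\le1-y^2$ on $[0,1]$. Thus $\kappa\Pi_1\le1$, and $\kappa\Pi_j\le(1-y_1)(1+\frac34y_j)\le1-y_1^2$ for $j\ge2$. In particular, $P_+\le0.54$. If the maximum is attained at some $j\ge2$, then
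\[
P_++P_-\le\tfrac12(1+y_1^2/2)(2-y_1^2)\le1.
\]
If it is attained at $j=1$, it suffices to show that $\frac12[J(c_1^+)+J(c)]\le1-y^2/2$, where $y=y_1$. With $r=(1-c)/(1+y)$, the left side equals
\[
\tfrac12\big[J(1-r(1-y))+J(1-r(1+y))\big]=\tfrac{27}4\big[r-2r^2(1+y^2)+r^3(1+3y^2)\big].
\]
For fixed $r$, this is affine in $y^2$, so we only need to check the ends of the interval $0\le y\le\min(1,1/r-1)$. At $y=0$ the value is at most $1$. At the other end, one of the two values of $J$ vanishes, so the value is at most $\frac12\le1-y^2/2$. This proves \eqref{eq:P}.

\paragraph{The remaining terms.}
Next, we show that $P_++P_-+(1-c)g\le e^{g/2}$. For $c\ge\frac12$, the left side is at most $1+g/2$ by \eqref{eq:P}. For $c\le\frac12$, we use $J(c)\le\frac{27}{16}c$ to bound it by $0.54+0.92c+(1-c)g$. This is affine in $c$. At $c=\frac12$ it equals $1+g/2$, and at $c=0$ it equals $0.54+g$. Both values are at most $e^{g/2}$, the second because $\min_g(e^{g/2}-g)=2-2\log2>0.61$.

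The bracket in \eqref{eq:master} is hence at most $e^{g/2}\kappa\prod_{i\ge2}(1+4c_i^2)$. Since $(1-t)(1+4t^2)=1-t(1-2t)^2\le1$ on $[0,1]$, we conclude that $27V\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:null}}\label{sec:pnull}

A Gaussian integral gives
\[
\int\om_m\om_m\T e^{-\om_m\T\Sig_{m,m}\om_m}\d\Lambda_m(\om_m)=|\b I+2\gamma\Sig_{m,m}|^{-1/2}\,\gamma(\b I+2\gamma\Sig_{m,m})^{-1}.
\]
The covariance operator of $W_m$ has the same non-zero eigenvalues as the product of this matrix with $\Sig_{m,m}$. These are $\frac{\tau_i}2\prod_j(1-\tau_j)^{1/2}$, where $\tau_1\ge\tau_2\ge\dots$ are the eigenvalues of $2\gamma\Sig_{m,m}(\b I+2\gamma\Sig_{m,m})^{-1}$. The formula for $\beta_m$ follows. With $\tau=\tau_1$ and $x=\sum_i\tau_i$, we also get
\[
4(3\alpha_m^2+\beta_m^2)=(3\tau^2+x^2)\prod_j(1-\tau_j)\le(3\tau^2+x^2)(1-\tau)e^{\tau-x}.
\]
We maximize the right side over $0\le\tau\le1$ and $x\ge\tau$. It vanishes at $\tau=1$ and as $x\to\infty$. It is at most $4e^{-2}<16/27$ for $\tau=0$, and at most $16/27$ for $x=\tau$. An interior critical point satisfies $3\tau^2+x^2=2x=6(1-\tau)$, which forces $(\tau,x)=(\frac12,\frac32)$. The value there is $3/(2e)<16/27$. Hence $3\alpha_m^2+\beta_m^2\le4/27$ for $m=1,2$, and the Cauchy-Schwarz inequality finishes the proof. \qed

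\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

All the lower bounds come from one family of distributions, and all the upper bounds come from one expansion of $\theta_{\hat\Sig}$.

\paragraph{The adversarial family.}
We have $\lambda(k_m)>0$ if and only if $\Lambda_m\ne\delta_{\b0}$, that is, if and only if $k_m$ is non-constant. Thus $\sigma_k>0$. Relabel the components so that $\sigma_k^2=\lambda(k_1)\lambda(k_2)$.

Let $(Y_m)_{m=1}^M$ be a centered Gaussian vector with unit variances in which the first coordinates of $Y_1$ and $Y_2$ have correlation $\rho$ and all other correlations vanish. For invertible matrices $\b A_m$, let $\P_\rho\in\G$ be the law of $(\b A_mY_m)_{m=1}^M$. Whatever the $\b A_m$ are, the Kullback-Leibler divergence and the Fisher information are
\begin{equation}\label{eq:info}
\mathrm{KL}(\P_\rho^n\|\P_0^n)=-\frac n2\log(1-\rho^2),\qquad I(\rho)=\frac{1+\rho^2}{(1-\rho^2)^2}.
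\end{equation}
Let $\b v_m$ be the first column of $\b A_m$, and put $z=\langle\b v_1,\om_1\rangle\langle\b v_2,\om_2\rangle$. The matrix $\b D$ does not depend on $\rho$, and the function in \eqref{eq:theta} is $e^{-\om\T\b D\om/2}(e^{-\rho z}-1)$. By the symmetry of $\Lambda_2$, the function $f(\rho)=\HSIC_k(\P_\rho)$ satisfies
\begin{equation}\label{eq:series}
f^2(\rho)=\int e^{-\om\T\b D\om}\big(\cosh(2\rho z)-2\cosh(\rho z)+1\big)\d\Lambda=\sum_{j\ge1}\frac{4^j-2}{(2j)!}\,\zeta_j\rho^{2j},
\end{equation}
where $\zeta_j=\int z^{2j}e^{-\om\T\b D\om}\d\Lambda$. So $f(\rho)/\rho$ is smooth, non-decreasing, and at least $\sqrt{\zeta_1}$ on $(0,1)$. Also, $\zeta_2\ge\zeta_1^2$ by the Cauchy-Schwarz inequality. Therefore
\begin{equation}\label{eq:slope}
f'(\rho)\ge\sqrt{\zeta_1},\qquad f^2(\rho)\ge\zeta_1\rho^2+\tfrac7{12}\zeta_1^2\rho^4\qquad(0<\rho<1).
\end{equation}
Choose $\b v_1$ and $\b v_2$ nearly optimal in \eqref{eq:sigma}, and let all other columns of the matrices $\b A_m$ tend to zero. By dominated convergence, $\zeta_1$ can be made arbitrarily close to $\sigma_k^2$.

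\paragraph{Lower bounds.}
Fix $\rho\in(0,1)$. For $\zeta_1$ close enough to $\sigma_k^2$, the second bound in \eqref{eq:slope} gives $f(\rho)\ge\sigma_k\rho$, while $f(0)=0$. Theorem~\ref{thm:lecam} and \eqref{eq:info} yield the first part of \eqref{eq:dev}. For the second part, take $\rho=n^{-1/2}$ and use $(1-1/n)^{n/2}\ge1/2$.

For the mean squared error, apply Theorem~\ref{thm:vantrees} with the prior density $\frac2r\sin^2(\pi\rho/r)$ on $[0,r]$, where $r=n^{-1/4}/2$. This prior has information $4\pi^2/r^2$, and $I(\rho)\le1+5r^2$ on $[0,r]$. Hence
\[
\mathcal R_n(\G)\ge\frac{\zeta_1}{n+(5/4+16\pi^2)\sqrt n}\ge\frac{\zeta_1}{n+160\sqrt n}.
\]
Letting $\zeta_1\to\sigma_k^2$ proves the lower bounds in \eqref{eq:mse} and \eqref{eq:sharp}.

For \eqref{eq:tail}, fix $t>2x$ and choose the family so that $t\sqrt{\zeta_1}\ge2x/\sqrt{27}$. Then $f(t/\sqrt n)\ge2x/\sqrt{27n}$. By Theorems~\ref{thm:lecam} and~\ref{thm:lan}, the limit inferior in \eqref{eq:tail} is at least $\frac12\E\min(1,e^{tG-t^2/2})=\Phi(-t/2)$, where $G\sim\mathcal N(0,1)$. Now let $t\downarrow2x$.

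\paragraph{Upper bound (i): translation-invariant kernels.}
Let the data follow $\mathcal N(\bm\mu,\Sig)\in\G$, and abbreviate $F=F(\Sig)$ and $\theta=\theta_{\Sig}$. Norms and inner products of functions are those of $L^2(\Lambda)$. We may write $\hat\Sig=\nu^{-1}\sum_{i=1}^\nu Z^{(i)}(Z^{(i)})\T$ with independent copies $Z^{(i)}$ of $Z\sim\mathcal N(\b0,\Sig)$.

For $u\ge0$ and $\epsilon\ge-1$, we have
\begin{equation}\label{eq:elem}
|e^{-u(1+\epsilon)}-e^{-u}|\le|\epsilon|,\quad
|e^{-u(1+\epsilon)}-e^{-u}+ue^{-u}\epsilon|\le\epsilon^2,\quad
|u(1+\epsilon)e^{-u(1+\epsilon)}-ue^{-u}|\le|\epsilon|.
\end{equation}
The first two follow from Taylor's theorem if $\epsilon\ge0$, and from the power series of $e^{u|\epsilon|}$ if $\epsilon<0$. The third follows from the mean value theorem and $2\sup_{x\ge0}x|1-x|e^{-x}<1$ if $\epsilon\ge-\frac12$, and from $0\le xe^{-x}\le1/e$ otherwise.

Each of the two exponents in $\theta_{\Sig}(\om)$ has the form $-\tr(\b M\Sig)$ with $\b M\succeq\b0$. For any non-zero $\b M\succeq\b0$, diagonalizing $\Sig^{1/2}\b M\Sig^{1/2}$ shows that $\epsilon=\tr(\b M\hat\Sig)/\tr(\b M\Sig)-1$ is a convex combination of variables distributed as $\chi^2_\nu/\nu-1$. Thus
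\begin{equation}\label{eq:eps}
\E\epsilon^2\le2/\nu,\qquad\E\epsilon^4=\O(\nu^{-2}).
\end{equation}
By \eqref{eq:elem}, $\E(\theta_{\hat\Sig}(\om)-\theta(\om))^2\le8/\nu$ for every $\om$. Integration with respect to $\Lambda$ gives
\begin{equation}\label{eq:plug}
\E(F(\hat\Sig)-F)^2\le\E\|\theta_{\hat\Sig}-\theta\|^2\le8/\nu,
\end{equation}
which completes the proof of (i).

\paragraph{Upper bound (ii): mean squared error.}
Put $u=\om\T\Sig\om/2$ and $v=\om\T\b D\om/2$. The derivative of $\theta_{\Sig}$ in the direction $ZZ\T-\Sig$ is the centered random function
\[
\xi(\om)=-e^{-u}\Big(\frac{(\om\T Z)^2}2-u\Big)+e^{-v}\Big(\frac{(\om_1\T Z_1)^2+(\om_2\T Z_2)^2}2-v\Big).
\]
Since $ue^{-u}$ and $ve^{-v}$ are bounded, the moments of $\chi_1^2$ and Minkowski's inequality give $(\E\|\xi\|^r)^{1/r}=\O(r)$ for $r\ge2$. Let $\bar\xi$ be the average of the $\nu$ copies of $\xi$ built from the $Z^{(i)}$. We write $X\approx X'$ if $\E(X-X')^2=\O(\nu^{-1/3})$. The second bound in \eqref{eq:elem} and \eqref{eq:eps} give $\E\|\theta_{\hat\Sig}-\theta-\bar\xi\|^2=\O(\nu^{-2})$, so
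\begin{equation}\label{eq:lin}
\sqrt\nu\,(F(\hat\Sig)-F)\approx\sqrt\nu\,(\|\theta+\bar\xi\|-F).
\end{equation}

Next, we replace the random shift in \eqref{eq:est} by a deterministic one. Put $\eta=\nu^{-1/3}$, $\chi=(1-F/\eta)_+$, and $s=s(\Sig)$. We have $\beta_m=\int xe^{-x}\d\Lambda_m\le1/e$, where $x=\om_m\T\Sig_{m,m}\om_m$. The third bound in \eqref{eq:elem} and \eqref{eq:eps} give $\E|\beta_m(\hat\Sig)-\beta_m(\Sig)|\le\sqrt{2/\nu}$, and hence $\E(s(\hat\Sig)-s)^2=\O(\nu^{-1/2})$. By \eqref{eq:plug}, $(1-F(\hat\Sig)/\eta)_+\approx\chi$. Therefore
\begin{equation}\label{eq:lin2}
\sqrt\nu\,(\tilde F_n-F)\approx\sqrt\nu\,(\|\theta+\bar\xi\|-F)-\chi s.
\end{equation}
We distinguish two cases.

\begin{itemize}
\item \textbf{Case $F\ge\eta$.} Here $\chi=0$, and
\[
0\le\|\theta+\bar\xi\|-F-\langle\theta/F,\bar\xi\rangle\le\|\bar\xi\|^2/(2F).
\]
As $\E\|\bar\xi\|^4=\O(\nu^{-2})$, the right sides of \eqref{eq:lin} and \eqref{eq:lin2} are $\approx\sqrt\nu\langle\theta/F,\bar\xi\rangle$. The variable $\langle\theta/F,\xi\rangle=\tr[\nabla F(\Sig)(ZZ\T-\Sig)]$ has variance $V(\Sig)$. Lemma~\ref{lem:var} thus gives $\nu\E(\tilde F_n-F)^2\le\frac1{27}+\O(\nu^{-1/6})$.

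\item \textbf{Case $F<\eta$.} With $W_m$ from \eqref{eq:W}, decompose $\xi=\xi^0+\xi^1$, where
\[
\xi^0=-(W_1\otimes W_2-K),\qquad K=\E[W_1\otimes W_2],\qquad
\xi^1(\om)=-\theta(\om)\Big(\frac{(\om\T Z)^2}2-u\Big).
\]
Since $u\le2v$, we have $|\theta|\le e^{-u/2}$. It follows that $\xi^1$, and hence $\xi^0$, obeys moment bounds of the same form as $\xi$. It also follows that
\[
\E\|\xi^1\|^2=2\int u^2\theta^2\d\Lambda=\O\Big(\int|\theta|\,\d\Lambda\Big)=\O(\eta).
\]
We may therefore replace $\|\theta+\bar\xi\|$ by $R=\|\theta+\bar\xi^0\|$ in \eqref{eq:lin} and \eqref{eq:lin2}.

The symmetrization used in \eqref{eq:series} shows that $\|K\|^2=\int e^{-2v}(\om_1\T\Sig_{1,2}\om_2)^2\d\Lambda\le F^2$. View $K$ and a unit vector $e\in L^2(\Lambda)$ as Hilbert-Schmidt operators, and let $S_m$ be the covariance operator of $W_m$. The formula for Gaussian fourth moments gives
\begin{equation}\label{eq:isserlis}
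\begin{aligned}
\E\langle e,\xi^0\rangle^2&=\tr(e^*S_1eS_2)+\tr[(eK^*)^2]\le\alpha_1\alpha_2+\eta^2,\\
t:=\E\|\xi^0\|^2&=\beta_1\beta_2+\|K\|^2\le\beta_1\beta_2+\eta^2.
\end{aligned}
\end{equation}
Put $w=\nu\Var R$ and $B=\sqrt\nu(\E R-F)$. Jensen's inequality gives $B\ge0$. From Lemma~\ref{lem:norm} and the identity $\E R^2=F^2+t/\nu$, we obtain
\begin{equation}\label{eq:wB}
w\le\alpha_1\alpha_2+\O(\nu^{-1/4}),\qquad w+B^2+2\sqrt\nu FB=t.
\end{equation}
We have to bound $w+(B-\chi s)^2$. As $1-\chi=F/\eta$,
\[
(B-\chi s)^2-(B-s)^2\le\frac{2sBF}\eta\le\frac{st}{\eta\sqrt\nu}=\O(\nu^{-1/6}),
\]
so it suffices to bound $w+(B-s)^2$.

If $B\ge2s$, then by \eqref{eq:wB} and the definition of $s$,
\[
w+(B-s)^2\le t-2Bs+s^2\le t-3s^2\le\tfrac1{27}+\eta^2.
\]
If $B<2s$, then $s>0$ and $(B-s)^2\le s^2=\frac13(\beta_1\beta_2-\frac1{27})$. Lemma~\ref{lem:null} then gives
\[
w+(B-s)^2\le\tfrac13\big(3\alpha_1\alpha_2+\beta_1\beta_2-\tfrac1{27}\big)+\O(\nu^{-1/4})\le\tfrac1{27}+\O(\nu^{-1/4}).
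\]
\end{itemize}
In both cases, $\nu\E(\tilde F_n-F)^2\le\frac1{27}+\O(\nu^{-1/6})$ with an absolute constant. This proves \eqref{eq:sharp}.

\paragraph{Upper bound (ii): deviations.}
We use the estimator $F(\hat\Sig)$. If $F\ge\eta$, then $\sqrt\nu(F(\hat\Sig)-F)\approx\sqrt\nu\langle\theta/F,\bar\xi\rangle$, and the summands have variance at most $1/27$. If $F<\eta$, then $\sqrt\nu(F(\hat\Sig)-F)\approx\sqrt\nu(R-\E R)+B$. Lemma~\ref{lem:null} and $\alpha_m\le\beta_m$ give $\alpha_1\alpha_2\le1/27$ and $\beta_1\beta_2\le4/27$. In particular, $0\le B\le\sqrt t\le2/\sqrt{27}+\eta$. In both cases, Lemma~\ref{lem:norm} applies for large $n$ with any fixed $\lambda>1/27$. Thus, for $x'\in(2,x)$, the limit superior in \eqref{eq:tail} is at most $2\exp\{-(x'-2)^2/(54\lambda)\}$. Let $\lambda\downarrow1/27$ and $x'\uparrow x$. \qed

\subsection{Proof of Corollary~\ref{cor:cov}}\label{sec:pcor}

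If $\hat C_n$ estimates $C_X$, then $\|\hat C_n\|_{\mathcal H_k}$ estimates $\HSIC_k(\P)$ with an error of at most $\|\hat C_n-C_X\|_{\mathcal H_k}$. Apply Theorem~\ref{thm:main} to this estimator. \qed

\appendix
\numberwithin{equation}{section}

\section{Auxiliary Results}\label{sec:aux}

Lemma~\ref{lem:one} proves \eqref{eq:scalar} for $p=1$, and Lemma~\ref{lem:multi} extends it to all $p$. Lemma~\ref{lem:norm} controls the fluctuations of the norm of a sample mean.

We first record two facts about $a$, $b$, and $\varphi$ from \eqref{eq:defs}, valid for any finite, possibly empty, family of numbers $y_j\in[0,1)$. Bernoulli's inequality gives $a\ge b^4$, and hence
\begin{equation}\label{eq:ab}
a-1\ge4(b-1),\qquad0\le a-1\le2\varphi.
\end{equation}
With $z=1/a$, we have $b\ge1+\sum_jy_j^2/8\ge1+(1-z^2)/8$, so
\begin{equation}\label{eq:phi}
\varphi\le a-1-\frac{1-z^2}4=(a^2-1)\Big(\frac z{1+z}-\frac{z^2}4\Big)\le0.29\,(a^2-1).
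\end{equation}
The last step uses $z/(1+z)\le0.16+0.36z$, which is equivalent to $(3z-2)^2\ge0$, and $0.36z-z^2/4\le0.1296$.

\begin{lemmaA}[One singular value]\label{lem:one}
Let $p=1$, $y=y_1\in(0,1)$, and $q=q_1$ in \eqref{eq:defs}. Then
\[
(1-y)h\le\tfrac8{27},\qquad(1-y)h^2\le\Psi(y)\varphi,\qquad(1+y)(q-\varphi)_+^2\le\Psi(y)\varphi.
\]
\end{lemmaA}

\begin{proof}
By \eqref{eq:phi}, $(1-y)\varphi\le0.29y^2/(1+y)\le0.145y$. This settles all three claims if $q\le\varphi$, so assume that $h=\varphi+q$ with $q>\varphi$.

Put $x=y^2/4$ and $m=3(1-x)^{-3/2}-2$, so that $q=ym/2$. The power series $m=1+\frac92x+\dots$ has non-negative coefficients, and its value at $x=\frac14$ is $8/\sqrt3-2<\frac{21}8$. The power series of $\varphi$ also has non-negative coefficients. Thus
\[
m\le1+\tfrac92x+8x^2\le1+\tfrac{13}8y^2,\qquad\varphi\ge x+\tfrac{21}4x^2+\tfrac{155}8x^3.
\]
The first claim follows from
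\[
(1-y)h\le0.145y+\tfrac12y(1-y)+\tfrac{13}{16}y^3(1-y)\le\tfrac12\cdot0.645^2+\tfrac{13}{16}\cdot\tfrac{27}{256}<0.294<\tfrac8{27}.
\]

Put $\psi=\sqrt\varphi$ and $u=q/\psi$. For $x\le\frac14$, we have
\[
m^2\le1+9x+\tfrac{145}4x^2+88x^3\le(1+4x)\big(1+\tfrac{21}4x+\tfrac{155}8x^2\big),
\]
because the last two expressions differ by $\frac14x+\frac{33}8x^2-\frac{21}2x^3\ge0$. Also, $\varphi\ge x(1+\frac52x)^2$. Hence
\begin{equation}\label{eq:upsi}
u^2\le1+y^2,\qquad\psi\ge\tfrac12y+\tfrac5{16}y^3.
\end{equation}
In \eqref{eq:phi}, we now have $z^2=1-y^2$ and $\frac z{1+z}=\frac12-\frac{y^2}{2(1+z)^2}\le\frac12-\frac{y^2}8$. Therefore
\[
(1-y)\psi^2\le\frac{y^2}4\cdot\frac{1+y^2/2}{1+y}\le\frac{y^2}4\Big(1-\frac y2+\frac{y^2}4\Big),
\]
where the last step amounts to $y(1-y)(2-y)\ge0$. By the Cauchy-Schwarz inequality,
\begin{align*}
(1-y)\frac{h^2}\varphi=(1-y)(u+\psi)^2&\le\Big(1+\frac y2\Big)(1-y)\Big(u^2+\frac2y\psi^2\Big)\\
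&\le\Big(1+\frac y2\Big)\Big(1-\frac y2+\frac34y^2-\frac78y^3\Big)=1+\frac{y^2(1-y)}2-\frac7{16}y^4.
\end{align*}
As $y^2(1-y)/2\le2/27<0.08$, the second claim follows.

Finally, \eqref{eq:upsi} gives $0<u-\psi\le1-\frac12y+\frac12y^2-\frac5{16}y^3$. Expanding the square, we get
\[
(1+y)(u-\psi)^2\le1+\tfrac14y^2+\tfrac18y^3-\tfrac9{16}y^4+\tfrac14y^5-\tfrac{55}{256}y^6+\tfrac{25}{256}y^7.
\]
The last three terms sum to at most $y^4(\frac14y-\frac{15}{128}y^2)\le\frac3{16}y^4$, and $\frac18y^3\le\frac1{16}(y^2+y^4)$. The right side is thus at most $1+\frac5{16}y^2(1-y^2)$. This is at most $\Psi(y)$ because $5/64<0.08$.
\end{proof}

\begin{lemmaA}[Several singular values]\label{lem:multi}
The inequalities \eqref{eq:scalar} hold for every $p\ge1$ and all $1>y_1\ge\dots\ge y_p\ge0$ with $y_1>0$.
\end{lemmaA}

\begin{proof}
Fix $j$. Let $a_j,b_j,\varphi_j,q_j^\circ,h_j$ be the quantities in \eqref{eq:defs} computed from $y_j$ alone, and let $a',b',\varphi'$ be those computed from $(y_i)_{i\ne j}$. Then
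\[
\varphi-\varphi_j=a_j(a'-1)-2b_j(b'-1)=b_j\varphi'+(a_j-b_j)(a'-1).
\]
With \eqref{eq:ab}, this gives
\begin{equation}\label{eq:incr}
\varphi'\le\varphi-\varphi_j\le(2a_j-b_j)\varphi'\le a_j^2\varphi',\qquad\varphi-\varphi_j\ge2b_j(b'-1).
\end{equation}
By induction, $\varphi\ge\sum_j\varphi_j$. Moreover, $q_j-q_j^\circ=\frac32y_jb_j^3(b'-1)\le2b_j(b'-1)$, since $b_j^2\le\frac43$. Hence
\begin{equation}\label{eq:mono}
q_j-\varphi\le q_j^\circ-\varphi_j.
\end{equation}
By Lemma~\ref{lem:one}, the $j$-th summand in the third inequality of \eqref{eq:scalar} is thus at most $\varphi_j$; both vanish if $y_j=0$. This proves that inequality.

Now take $j=1$, and put $X=(1-y_1)(\varphi-\varphi_1)$. Since $h=2\varphi+(q_1-\varphi)_+$, \eqref{eq:mono} gives $h\le h_1+2(\varphi-\varphi_1)$. The Cauchy-Schwarz inequality then gives $h^2/\varphi\le h_1^2/\varphi_1+4(\varphi-\varphi_1)$. By Lemma~\ref{lem:one} and $\Psi\ge1$,
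\[
(1-y_1)h\le\tfrac8{27}\big(1+\tfrac{27}4X\big),\qquad(1-y_1)h^2/\varphi\le\Psi(y_1)\big(1+\tfrac{27}4X\big).
\]
It remains to show that $\kappa(1+\frac{27}4X)\prod_{i\ge2}(1-y_i)\le1$. Put $\vartheta=2/(1+y_1)\ge1$. By \eqref{eq:incr}, $X\le\varphi'/(1+y_1)$. So \eqref{eq:phi} yields
\[
1+\tfrac{27}4X\le1+\vartheta\big((a')^2-1\big)\le\prod_{i\ge2}\big(1+\vartheta(a_i^2-1)\big),
\]
where the last step follows by expanding the products. We have $\vartheta\le2/(1+y_i)$ and $\kappa\le\prod_{i\ge2}(1+\frac34y_i)$. It therefore suffices to bound each factor, and for $y\in[0,1)$,
\[
\Big(1+\frac34y\Big)(1-y)\Big(1+\frac{2y^2}{(1+y)(1-y^2)}\Big)
=\frac{1+\frac34y}{1+y}\Big(1+\frac{y^2(1-y)}{1+y}\Big)
\le\frac{1+\frac34y+y^2(1-y)}{1+y}\le1.\qedhere
\]
\end{proof}

The next lemma applies the martingale method of \citet{yurinskii74} to a smoothed norm.

\begin{lemmaA}[Norm of a sample mean]\label{lem:norm}
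Let $\bar\xi$ be the average of i.i.d.\ centered elements $\xi_1,\dots,\xi_\nu$ of a separable Hilbert space. Assume that $(\E\|\xi_1\|^r)^{1/r}\le K_0r$ for all $r\ge2$, and that $\E\langle e,\xi_1\rangle^2\le\lambda$ for all unit vectors $e$. Let $R=\|\theta+\bar\xi\|$ for a fixed vector $\theta$, or let $R=\bar\xi$ if the space is $\R$. Then
\[
\sqrt{\nu\Var R}\le\sqrt\lambda+(1+8K_0^2)\nu^{-1/4},\qquad
\P\{\sqrt\nu\,|R-\E R|\ge x\}\le2e^{-x^2/(2\lambda)}+o(1),
\]
where $x,\lambda>0$, and the term $o(1)$ tends to zero as $\nu\to\infty$ at a rate depending only on $K_0$, $\lambda$, and $x$.
\end{lemmaA}

\begin{proof}
Put $\epsilon=\nu^{-3/4}$ and $g(y)=(\|\theta+y\|^2+\epsilon^2)^{1/2}$, or $g(y)=y$ if $R=\bar\xi$. Then $0\le g(\bar\xi)-R\le\epsilon$, the gradient of $g$ has norm at most $1$, and its Hessian has norm at most $1/\epsilon$. Let $\delta_i=g(\bar\xi)-g(\bar\xi-\xi_i/\nu)$. A Taylor expansion at $\bar\xi-\xi_i/\nu$, which is independent of $\xi_i$, gives
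\[
\E[\delta_i^2\mid\xi_j,\,j\ne i]^{1/2}\le\frac{\sqrt\lambda}\nu+\frac{(\E\|\xi_1\|^4)^{1/2}}{2\epsilon\nu^2}\le\frac{\sqrt\lambda+8K_0^2\nu^{-1/4}}\nu.
\]
Write $\E_i$ for the expectation given $\xi_1,\dots,\xi_i$. Then $g(\bar\xi)-\E g(\bar\xi)$ is the sum of the martingale differences $D_i=\E_i\delta_i-\E_{i-1}\delta_i$, and $\E_{i-1}D_i^2\le\E_{i-1}\delta_i^2$. Summing over $i$ proves the variance bound.

We also have $|D_i|\le(\|\xi_i\|+\E\|\xi_1\|)/\nu$. For fixed $t\in\R$, the inequality $e^z\le1+z+z^2/2+|z|^3e^{|z|}/6$ and the moment assumption thus give
\[
\E_{i-1}e^{t\sqrt\nu D_i}\le1+\frac{t^2\lambda/2+o(1)}\nu.
\]
Iterating over $i$ yields $\E e^{t\sqrt\nu(R-\E R)}\le e^{t^2\lambda/2+o(1)}$. Markov's inequality with $t=\pm x/\lambda$ proves the tail bound.
\end{proof}

\section{External Theorems}\label{sec:ext}

Theorem~\ref{thm:fourier} underlies \eqref{eq:theta}. The other three statements are used only for the lower bounds.

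\begin{theoremA}[Corollary~4(i); \citealp{sriperumbudur10}]\label{thm:fourier}
Let $k$ be a continuous bounded translation-invariant kernel on $\R^d$ with spectral measure $\Lambda$. If $\P$ and $\mathbb Q$ have characteristic functions $\psi_\P$ and $\psi_{\mathbb Q}$, then $\|\mu_k(\P)-\mu_k(\mathbb Q)\|_{\mathcal H_k}=\|\psi_\P-\psi_{\mathbb Q}\|_{L^2(\Lambda)}$.
\end{theoremA}

\begin{theoremA}[Le Cam's method; (2.9), Theorem~2.2, and Lemma~2.6; \citealp{tsybakov09}]\label{thm:lecam}
Let $\mathbb Q_0$ and $\mathbb Q_1$ be equivalent probability measures, and let $f_0,f_1\in\R$ satisfy $|f_1-f_0|\ge2r>0$. Every statistic $\hat f$ satisfies
\[
\max_{i\in\{0,1\}}\mathbb Q_i\{|\hat f-f_i|\ge r\}\ge\frac12\E_{\mathbb Q_0}\min\Big(1,\frac{\d\mathbb Q_1}{\d\mathbb Q_0}\Big)\ge\frac14e^{-\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)}.
\]
\end{theoremA}

We state the last two results for a family $(\P_\rho)_{|\rho|<1}$ of non-degenerate Gaussian distributions whose parameters depend smoothly on $\rho$, with Fisher information $I(\rho)$.

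\begin{theoremA}[van Trees inequality; \citealp{gill95}]\label{thm:vantrees}
Let $0<r<1$. Let $f$ be continuously differentiable on $[0,r]$, and let $\varpi$ be a continuously differentiable probability density on $[0,r]$ that vanishes at both ends. Every estimator $\hat f$ satisfies
\[
\int\E_{\P_\rho^n}\big(\hat f-f(\rho)\big)^2\varpi(\rho)\,\d\rho\ge\frac{\big(\int f'\varpi\big)^2}{n\int I\varpi+\int(\varpi')^2/\varpi}.
\]
\end{theoremA}

\begin{theoremA}[Local asymptotic normality; Theorem~7.2; \citealp{vaart98}]\label{thm:lan}
For every $t\in\R$, the law of $\log(\d\P^n_{t/\sqrt n}/\d\P_0^n)$ under $\P_0^n$ converges weakly to $\mathcal N(-t^2I(0)/2,\,t^2I(0))$.
\end{theoremA}

\end{document}
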